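# QUASI-CONVEXITY, STRICT QUASI-CONVEXITY AND PSEUDO-CONVEXITY OF LOCALLY DETERMINED OBJECTIVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Résumé. — *Bereanu a caractérisé les fonctions f telles que f∘u soit convexe généralisée pour toute u à composantes convexes ou concaves de types prescrits. Nous ne supposons plus que le critère soit une fonction composée : sa valeur en x peut dépendre arbitrairement du germe de u en x. Sur des ouverts convexes, avec au moins deux variables, une telle règle fournit toujours des fonctions continues quasi-convexes (strictement quasi-convexes, pseudo-convexes, convexes) si et seulement si elle s'écrit f(x,u(x)), où f est continue, du même type et convenablement monotone en u. Dans le cas pseudo-convexe, u est supposée de classe C¹. Sans continuité, les règles à valeurs quasi-convexes admettent cette représentation presque partout pour les u lisses à hessiennes définies. Nous étudions aussi les contraintes sur la courbure et les règles de portée finie.*

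**1.** An analyst who must merge objectives $u=(u_1,\dots,u_m)$ of $n$ variables into one criterion need not use only their values. The criterion at a point $x$ may also involve marginal utilities, sensitivities, curvatures, or any other feature of $u$ near $x$. We call such a procedure $u\mapsto Tu$ a *local rule*. We ask which local rules give a generalized convex criterion whenever each $u_i$ is convex or concave, its type being prescribed.

Bereanu answered this question for the rules $Tu=f\circ u$. By [3, Theorem 3], all the functions $f\circ u$ are quasi-convex exactly when $f$ is quasi-convex, non-decreasing in the arguments which receive convex functions and non-increasing in the others. That theorem also covers lower semicontinuous strictly quasi-convex functions and pseudo-convex functions. The convex case is in [2], and sufficiency in the quasi-convex and pseudo-convex cases is due to Mangasarian [11]. Later work includes the composition calculus of Agrawal and Boyd [1] and the study of maps convex with respect to a cone [4, 7]. A recent converse for perturbed convex compositions is given by Vielma [16, Proposition 4.1]. These results all take the composite form as a hypothesis.

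Here we obtain the composite form as a conclusion. Let $n\ge2$ and let the domains be open and convex. Our main result, Theorem 3, says that a local rule always gives a continuous function of one of the above types *if and only if*
$$Tu(x)=f(x,u(x)),\tag{1}$$
where $f$ is continuous, of the same type, and monotone as above. (In the pseudo-convex case the data are taken of class $C^1$.) Nothing but locality is assumed about the dependence of $Tu$ on $u$, and the rule need only be given on smooth data. If the functions $Tu$ are quasi-convex but possibly discontinuous, (1) still holds almost everywhere for smooth data with definite Hessians. Examples show that neither continuity nor the condition $n\ge 2$ can be omitted from the exact statement.

The proof rests on Theorem 1: for $n,k\ge2$, a local rule with continuous quasi-convex values, on a family defined by open convex conditions on the derivatives of order at most $k$, involves only the derivatives of order at most $k-2$. This may be compared with the theorems of Peetre [13] and Slovák [14] (see [12]), in which a local operator that is linear, or that preserves smooth families, is locally of some unspecified finite order.

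Two complements follow, again for $n\ge2$. Theorem 4 characterizes the rules when the Hessians of the data range over any open convex set. Theorem 5 concerns Lipschitz rules with quasi-convex values, defined on a ball of $C^2$, which inspect $u$ up to distance $r$ from $x$. On the ball of half the radius they are within $O(\sqrt r)$ of a composition, and this order is best possible. We close with three applications.

**2. Generalized convexity and local rules.** Throughout, $X\subset R^n$ and $D\subset R^m$ are non-empty open convex sets, $B(x,r)$ is an open Euclidean ball, and *smooth* means $C^\infty$.

A real function $F$ on an open convex set is *quasi-convex* if its value at a point of a segment never exceeds the larger of its values at the ends. It is *strictly quasi-convex* if $F(x')<F(x)$ implies $F<F(x)$ on the open segment $(x,x')$. It is *pseudo-convex* if it is Fréchet differentiable and $F(x')<F(x)$ implies $\nabla F(x)\cdot(x'-x)<0$. Adapting the terminology of [3], we let *G-convex* denote any one of the following properties, fixed within each statement:

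*a)* continuous and quasi-convex;

*b)* continuous and strictly quasi-convex;

*c)* pseudo-convex;

*d)* convex.

Each of them implies *a)* [8, 10]. A function is *G-concave* if its negative is G-convex.

Write $F^*(x)=\inf_{\varepsilon>0}\sup_{B(x,\varepsilon)}F$ for the upper semicontinuous envelope. The following facts are well known (compare [5]).

**Lemma 1.** *If $F$ is quasi-convex on an open convex set, then $F^*$ is finite, upper semicontinuous and quasi-convex, and $F=F^*$ almost everywhere.*

*Proof.* $F$ is bounded above on each simplex, so $F^*$ is finite. The set $\{F^*<c\}$ is the increasing union of the open convex sets $\operatorname{int}\{F<c'\}$, $c'<c$. If $F(x)<F^*(x)$, then $x$ is a boundary point of $\{F<c\}$ for some rational $c$, and boundaries of convex sets have measure zero. ∎

Let $U$ be a family of maps from open convex subsets of $X$ into $R^m$. A *rule* on $U$ assigns to each $u\in U$ a real function $Tu$ with the same domain. These functions are the *values* of the rule. The rule is *local* if $Tu(x)=Tv(x)$ whenever $u$ and $v$ agree near $x$. When all the maps have domain $X$, the rule has *range $r$* if $Tu(x)=Tv(x)$ whenever $u=v$ on $B(x,r)\cap X$. A local rule has range $r$ for every $r>0$.

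Put $j^ku(x)=\big(x,(\partial^\alpha u(x))_{|\alpha|\le k}\big)$ and $\|u\|_k=\max_{|\alpha|\le k}\sup|\partial^\alpha u|$. A set $\Omega$ of such $k$-jets over $X$ is *admissible* if it is open and its section over each $x\in X$ is convex. We denote by $U(\Omega)$ the family of smooth maps $u:X\to R^m$ with $j^ku(x)\in\Omega$ for all $x$.

**Theorem 1.** *Let $n\ge2$, $k\ge2$, let $\Omega$ be an admissible set of $k$-jets, and let $T$ be a local rule on $U(\Omega)$ with quasi-convex values. If $u,v\in U(\Omega)$ and $j^{k-2}u(x_0)=j^{k-2}v(x_0)$, then*
$$Tv(x_0)\le\limsup_{x\to x_0,\ x\ne x_0}Tu(x)\tag{2}$$
*and $(Tu)^*(x_0)=(Tv)^*(x_0)$.*

We shall deform $v$ into $u$ in many small steps, moving the point of evaluation at each step. Each move is orthogonal to the displacement already made, so that $N$ moves of length $\rho$ cover only the distance $\rho\sqrt N$. This strategy comes from the balancing games of Spencer [15] and the curvature game of Kohn and Serfaty [9].

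Fix a smooth function $\chi$ on $R^n$, equal to $1$ on $B(0,1/3)$ and to $0$ outside $B(0,2/3)$. Put $\chi_{z,\rho}(x)=\chi((x-z)/\rho)$.

**Lemma 2.** *Let $n\ge2$ and $\rho,\delta>0$. Let $N$ be a positive integer, $\eta=\rho\sqrt N$, and $B(0,2\eta)\subset S\subset X$. Let $T$ be a rule of range $\rho/3$, with quasi-convex values, on a family $U$ of maps with domain $X$. Let $u$, $w$ and $p_z$ $(|z|\le\eta)$ be smooth maps such that:*

(i) *$u+tw+\varphi\in U$ whenever $0\le t\le1$ and $\varphi$ is smooth, vanishes outside $S$ and has $\|\varphi\|_k\le2\delta$;*

(ii) *each $p_z$ vanishes outside $S$, $\|p_z\|_k\le\delta$ and $\|\chi_{z,\rho}(w-p_z)\|_k\le N\delta$.*

*Then there are a point $x_N$ with $|x_N|=\eta$ and a convex combination $p$ of the maps $p_z$ such that*
$$T(u+w)(0)\le T(u+p)(x_N).\tag{3}$$

*Proof.* We construct points $x_0=0,x_1,\dots,x_N$ with $|x_j|^2=j\rho^2$, and put
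$$v_j=u+\Big(1-\frac jN\Big)w+\frac1N\sum_{i<j}p_{x_i}.$$
Suppose that $x_0,\dots,x_j$ have been chosen, with $j<N$. Then $v_{j+1}$ is defined, and so is
$$g_j=v_{j+1}+\frac1N\,\chi_{x_j,\rho}\,(w-p_{x_j}).$$
By (i) and (ii), the maps $v_j$, $v_{j+1}$ and $g_j$ belong to $U$. Moreover $g_j=v_j$ on $B(x_j,\rho/3)$, and $g_j=v_{j+1}$ outside $B(x_j,2\rho/3)$. Since $n\ge2$, there is a unit vector $e$ orthogonal to $x_j$. The quasi-convexity of $Tg_j$ gives
$$Tv_j(x_j)=Tg_j(x_j)\le\max_\pm Tg_j(x_j\pm\rho e)=\max_\pm Tv_{j+1}(x_j\pm\rho e).$$
Let $x_{j+1}$ be one of the two points at which the last maximum is attained. For either sign, $|x_{j+1}|^2=(j+1)\rho^2$. Chaining the $N$ inequalities gives (3). ∎

*Proof of Theorem 1.* Take $x_0=0$ and $w=v-u$. Choose $\tau\in(0,1]$ such that the closed ball $S$ of centre $0$ and radius $2\tau$ lies in $X$. The maps $u+tw$, $0\le t\le 1$, belong to $U(\Omega)$, and their jets over $S$ form a compact subset of $\Omega$. Hence (i) holds for some $\delta>0$.

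Let $P_z$ be the Taylor polynomial of degree $k-2$ of $w$ at $z$, and let $p_z=\chi_{0,3\tau}P_z$. There is a constant $M$ such that, for $|z|\le\tau/2$ and $0<\rho\le\tau/2$,
$$\|p_z\|_k\le M|z|,\qquad\|\chi_{z,\rho}(w-p_z)\|_k\le M/\rho.\tag{4}$$
The first bound holds because $P_0=0$ and the coefficients of $P_z$ are smooth in $z$. For the second, on $B(z,\rho)$ we have $p_z=P_z$ and $\partial^\gamma(w-P_z)=O(\rho^{k-1-|\gamma|})$ for $|\gamma|\le k$, uniformly in $z$. Since $\partial^\beta\chi_{z,\rho}=O(\rho^{-|\beta|})$, Leibniz's formula gives the bound.

Take $\rho=M/(\delta N)$. Then $\eta=M/(\delta\sqrt N)$ tends to $0$, and Lemma 2 applies for all large $N$. It yields (3) with $\|p\|_k\le M\eta$.

Fix $\varepsilon\in(0,\tau)$. For large $N$ we have $\eta<\varepsilon/3$, and $g=u+\chi_{0,\varepsilon}\,p$ belongs to $U(\Omega)$ by (i). This map agrees with $u+p$ near $x_N$ and with $u$ near the sphere $|x|=\varepsilon$. As $x_N$ lies on a chord of that sphere,
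$$Tv(0)\le Tg(x_N)\le\sup_{|x|=\varepsilon}Tu(x).$$
Letting $\varepsilon\to0$ proves (2).

The rule $u\mapsto(Tu)^*$ is also local, and its values are quasi-convex and upper semicontinuous by Lemma 1. Applied to this rule, (2) gives $(Tv)^*(0)\le(Tu)^*(0)$. Equality follows by symmetry. ∎

REMARK 1. The order $k-2$ cannot be lowered. Define $\Omega$ by $|\partial^\beta u|<1$ for $|\beta|=k$. If $|\alpha|=k-2$, the rule $Tu(x)=n|x|^2+\partial^\alpha u_1(x)$ has convex values. For $n=1$ the theorem fails, because $x+u_1^{(k-1)}(x)$ is increasing for all $u\in U(\Omega)$.

**Corollary 1.** *Let $n\ge2$ and let $\Omega$ be an admissible set of $2$-jets. Let $U$ be either $U(\Omega)$ or the family of all smooth maps with jets in $\Omega$ defined on open convex subsets of $X$. If $T$ is a local rule on $U$ with quasi-convex values, there is an upper semicontinuous function $f$, defined on the union of the graphs of these maps, such that*
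$$(Tu)^*(x)=f(x,u(x))\qquad(u\in U).\tag{5}$$

*Proof.* Theorem 1, applied on the intersection of the domains of two maps, shows that (5) defines $f$ unambiguously.

Suppose $f(x_0,u(x_0))<c$. Then $Tu<c$ on a closed ball of centre $x_0$ and radius $\varepsilon$ in the domain of $u$. For small $a\in R^m$, the map $u+\chi_{x_0,\varepsilon}\,a$ belongs to $U$ and agrees with $u$ near the boundary of this ball. By quasi-convexity, its image under $T$ is less than $c$ throughout the ball. Thus $f(x,u(x)+a)\le c$ for $|x-x_0|<\varepsilon/3$ and small $a$. These points fill a neighbourhood of $(x_0,u(x_0))$. ∎

**3. Generalized convexity on the graphs of affine functions.** The function $f$ in (5) depends on $x$, and we can observe it only along graphs. We therefore need a counterpart of [3, Theorem 2] in which continuity and differentiability are among the conclusions.

Call a vector $(h,b)\in R^n\times R^m$ *oblique* if $h\ne0$. Oblique vectors are dense, and a segment with oblique direction lies in the graph of an affine map.

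**Theorem 2.** *Let $n\ge2$ and let $g:X\times D\to R$ be upper semicontinuous. Suppose that, for every affine map $A:R^n\to R^m$, the function $g(x,A(x))$ is G-convex on $\{x\in X\mid A(x)\in D\}$. Then $g$ is G-convex.*

*Proof.* Any segment can be made oblique by an arbitrarily small rotation about a given point inside it. By upper semicontinuity at its ends, $g$ is quasi-convex in all cases, and convex in case *d)*. In particular the sets $W_c=\{g<c\}$ are open and convex.

*a) Continuity, in all cases.* Suppose $\liminf_{z'\to z}g(z')<c$, so that $z$ is in the closure of $W_c$. Choose $z'\in W_c$ with $z'-z$ oblique. Then $(z,z']\subset W_c$, and continuity along this segment gives $g(z)\le c$. Hence $g$ is also lower semicontinuous.

*b) Strict quasi-convexity.* Let $g(z')<g(z)=c$, and choose $z''\in W_c$ with $z''-z$ oblique. By hypothesis $(z,z'')\subset W_c$. So $z$ is in the closure of $W_c$, and therefore $(z,z')\subset W_c$.

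*c) Pseudo-convexity.* Fix a point, which we take as the origin, and assume $g(0)=0$. For oblique $\xi$ the limit $L(\xi)=\lim_{t\to0}g(t\xi)/t$ exists, and $L(t\xi)=tL(\xi)$ for $t\neq0$. The function $L(h,0)$ is linear in $h$. If $h,h'$ are linearly independent, then $(h,b)$ and $(h',b')$ lie in the graph of one linear map, whence
$$L(h+h',b+b')=L(h,b)+L(h',b').\tag{6}$$
In particular $L(h,b)-L(h,0)=L(h',b)-L(h',0)$. Since $n\ge2$, this difference is the same for all $h\ne0$. It is homogeneous in $b$, and additive by (6). So $L$ extends to a linear form on $R^{n+m}$.

To prove differentiability it suffices to show that $g(t_j\xi_j)/t_j\to L(\xi)$ whenever $t_j\downarrow0$ and $\xi_j\to\xi$. This is a variant, for a dense set of directions, of Crouzeix's theorem [5] that a Gâteaux differentiable quasi-convex function is Fréchet differentiable.

Enclose $\xi$ in the interior of an arbitrarily small simplex with oblique vertices. Quasi-convexity then gives
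$$\limsup_j g(t_j\xi_j)/t_j\le L(\xi).\tag{7}$$
Suppose that $g(t_j\xi_j)\le\gamma t_j$ along a subsequence, with $\gamma<L(\xi)$.

If $L\ne0$, choose an oblique $\sigma$ with $\gamma<L(\sigma)<L(\xi)$. It is the midpoint of $\xi_j$ and $2\sigma-\xi_j$. Applying (7) to the latter sequence, we obtain the contradiction
$$L(\sigma)\le\max\{\gamma,\ 2L(\sigma)-L(\xi)\}<L(\sigma).$$

If $L=0$, then $\gamma<0$ and $g$ takes negative values. Thus $g\le-\beta<0$ on some ball $B(\sigma,\tau)$ with $\sigma$ oblique. Fix $C>\sup_j|\xi_j|/\tau$. For large $j$,
$$Ct_j\sigma=(1-Ct_j)\,t_j\xi_j+Ct_j\sigma_j,\qquad\text{where }\ \sigma_j=\sigma-(1-Ct_j)\xi_j/C\in B(\sigma,\tau).$$
Hence $g(Ct_j\sigma)\le\max\{\gamma t_j,-\beta\}=\gamma t_j$ for large $j$. This gives $L(\sigma)\le\gamma/C<0$, again a contradiction.

So $g$ has differential $L$ at $0$. Finally let $g(z')<0$. By hypothesis $L<0$ at the oblique points of the open set $W_0$. Thus $L\ne0$ and $L\le0$ near $z'$, which forces $L(z')<0$. ∎

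**4. Local rules with generalized convex values.** Let $K\subset R^m$ be a closed convex pointed cone with non-empty interior. A map $u$ is *$K$-convex* if
$$\lambda u(x')+(1-\lambda)u(x'')-u(\lambda x'+(1-\lambda)x'')\in K\qquad(0\le\lambda\le1).$$
Equivalently, $a\cdot u$ is convex for each $a$ in the dual cone. Thus $K$-convexity is a local property. Since the dual cone spans $R^m$, it implies local Lipschitz continuity on open sets. The setting of [3] corresponds to the cone defined by $y_i\ge0$ for the convex components and $y_i\le0$ for the concave ones.

For $s\in\{0,1,\dots,\infty\}$, let $U^s(D;K)$ be the family of $K$-convex maps of class $C^s$ from open convex subsets of $X$ into $D$. Such a map is *regular* if it is smooth and its second directional derivatives satisfy $\partial_h^2u(x)\in\operatorname{int}K$ for all $x$ and all $h\ne0$. A function $f$ on $X\times D$ is *$K$-increasing* if $f(x,y)\le f(x,y')$ whenever $y'-y\in K$.

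**Theorem 3.** *Let $n\ge2$ and let $T$ be a local rule on $U^s(D;K)$.*

(I) *Assume $s\ge1$ if G-convex means pseudo-convex. Then $Tu$ is G-convex for every $u\in U^s(D;K)$ if and only if there is a G-convex, $K$-increasing function $f$ on $X\times D$ such that $Tu(x)=f(x,u(x))$ for all $u$ and $x$.*

(II) *Suppose only that $Tu$ is quasi-convex, possibly discontinuous, for every regular $u$. Then there is an upper semicontinuous, quasi-convex, $K$-increasing function $f$ on $X\times D$ such that, for every regular $u$, we have $(Tu)^*(x)=f(x,u(x))$ everywhere and $Tu(x)=f(x,u(x))$ almost everywhere.*

*Proof. Sufficiency in* (I). This is the classical argument [3, 11]. Put $F(x)=f(x,u(x))$, $z'=(x',u(x'))$ and $z''=(x'',u(x''))$. Monotonicity gives
$$F(x'+t(x''-x'))\le f(z'+t(z''-z'))\qquad(0\le t\le1),\tag{8}$$
with equality at both ends. Since $F$ is continuous, this settles cases *a)*, *b)* and *d)*. In case *c)*, $F$ is differentiable and (8) yields $\nabla F(x')\cdot(x''-x')\le\nabla f(z')\cdot(z''-z')$. The right side is negative when $F(x'')<F(x')$.

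*Proof of* (II). Fix $b_0$ such that $b_0+b\in K$ whenever $|b|\le1$. The regular maps are described by an admissible set of $2$-jets. Their graphs cover $X\times D$, as the maps $y+|\cdot-x|^2b_0$ show. Corollary 1 and Lemma 1 give an upper semicontinuous $f$ with both stated identities. They also show that $f(x,u(x))$ is quasi-convex for regular $u$.

*Quasi-convexity of $f$.* Let $z=(x,y)$ lie inside a segment whose ends $z'=(x',y')$ and $z''=(x'',y'')$ satisfy $f<c$. After a small rotation about $z$, we may assume that the segment lies in the graph of an affine map $A$. For small $\varepsilon>0$, the map $u=A+\varepsilon|\cdot-x|^2b_0$ is regular, with values in $D$, on a convex neighbourhood of $[x',x'']$. By upper semicontinuity, $f(x',u(x'))<c$ and $f(x'',u(x''))<c$ if $\varepsilon$ is small enough. Since $u(x)=y$, we obtain $f(z)<c$.

*Monotonicity of $f$.* As in [3], we use a parabola. Let $y,y'\in D$ with $y'-y\in K$. For small $\varepsilon>0$, the map
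$$u=y+\varepsilon^{-2}|\cdot-x|^2\,(y'-y+\varepsilon b_0)$$
is regular, with values in $D$, on a ball about $x$ of radius slightly larger than $\varepsilon$. For a unit vector $e$ it follows that
$$f(x,y)\le\max_\pm f(x\pm\varepsilon e,\ y'+\varepsilon b_0).$$
Letting $\varepsilon\to0$ gives $f(x,y)\le f(x,y')$. This proves (II).

*Necessity in* (I). The values of $T$ are now continuous and quasi-convex. Hence (1) holds everywhere for regular maps, with the function $f$ of (II). Three things remain to be shown.

*Continuity of $f$.* Given $(x_0,y_0)$, put $Q(x)=|x-x_0|^2b_0$. The function $g(x,y)=f(x,y+Q(x))$ is defined on a product of small balls about $x_0$ and $y_0$. It satisfies the hypothesis of Theorem 2 there, because $A+Q$ is regular for every affine $A$. So $g$ is continuous, and $f$ is continuous near $(x_0,y_0)$.

*Validity of* (1) *for all maps.* Let $u\in U^s(D;K)$ and let $x_0$ be in its domain. Choose a closed ball $B_0=\{|x-a|\le\tau\}$ in that domain, with $x_0$ on its boundary. We construct a $K$-convex map of class $C^s$ which equals $u$ on $B_0$ and is regular outside $B_0$.

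Let $\psi$ be smooth on $R$, zero on $(-\infty,0]$, with $\psi',\psi''>0$ on $(0,\infty)$. The convex function $\theta(x)=\psi(|x-a|^2-\tau^2)$ vanishes on $B_0$. Outside $B_0$ it is positive and has positive definite Hessian.

Take a larger concentric closed ball $B_2$ in the domain of $u$, and let $\Lambda$ be a Lipschitz constant of $u$ on $B_2$. Choose an open concentric ball $B_1\supset B_0$ such that $x+\theta(x)\omega\in B_2$ for $x\in B_1$ and $|\omega|\le1$. With a smooth probability density $\kappa$ supported in the unit ball, put
$$\tilde u(x)=\int u(x+\theta(x)\omega)\,\kappa(\omega)\,d\omega\qquad(x\in B_1).$$
This map is of class $C^s$ and equals $u$ on $B_0$. It is smooth on $B_1\setminus B_0$, as one sees by taking $x+\theta(x)\omega$ as the variable of integration.

Let $x=\lambda x'+(1-\lambda)x''$ with $x',x''\in B_1$ and $0\le\lambda\le1$. Put $d=\lambda\theta(x')+(1-\lambda)\theta(x'')-\theta(x)\ge0$. For $|\omega|\le1$, the two vectors
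$$\lambda u(x'+\theta(x')\omega)+(1-\lambda)u(x''+\theta(x'')\omega)-u(x+(\theta(x)+d)\omega),$$
$$u(x+(\theta(x)+d)\omega)-u(x+\theta(x)\omega)+\Lambda d\,b_0$$
belong to $K$, the first by $K$-convexity and the second by the choice of $b_0$. Adding them and integrating shows that $\tilde u+\Lambda\theta b_0$ is $K$-convex on $B_1$.

Let $\zeta$ be smooth, with compact support in $B_1$, and equal to $1$ on an open ball $B'\supset B_0$. For $C>\Lambda$ define, on all of $R^n$,
$$v=\zeta\tilde u+C\theta b_0.\tag{9}$$
By what precedes, $v$ is $K$-convex on $B'$, and $\partial_h^2v\in\operatorname{int}K$ on $B'\setminus B_0$ for $h\neq0$. The same inclusion is evident outside the support of $\zeta$. On the compact set $\operatorname{supp}\zeta\setminus B'$ it holds once $C$ is large, because the Hessian of $\theta$ is uniformly positive definite there. So $v$ has the required properties.

Restrict $v$ to a small ball about $x_0$, contained in $X$, on which its values are in $D$. By locality, $Tv=Tu$ at the points interior to $B_0$, and $Tv(x)=f(x,v(x))$ at the points outside $B_0$. All these functions are continuous, and $x_0$ is a limit of points of both kinds. Therefore
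$$Tu(x_0)=Tv(x_0)=f(x_0,u(x_0)).$$
(This passage to the limit from two sides is also used in [12, Proposition 2.2].)

*G-convexity of $f$.* Identity (1) now applies to affine maps, so Theorem 2 shows that $f$ is G-convex. ∎

REMARK 2. If $Tu=g\circ u$, then $f(x,y)=g(y)$, and (I) reduces to Bereanu's theorem for continuous $g$, open $D$ and $n\geq2$. For compositions, [3] does not need these restrictions. For general local rules, continuity, the condition $n\ge2$ and the interior of $K$ are all needed. In the first two examples $D=R$ and $K=[0,\infty)$.

1) Put $Tu(x)=u(x)$ if $x$ is a local minimum point of $u$, and $Tu(x)=u(x)+1$ otherwise. This rule is local, and its values are lower semicontinuous, quasi-convex and strictly quasi-convex. It is not of the form (1), even on regular maps. So an exceptional set must be allowed in (II).

2) For $n=1$ and $s=\infty$, the rule $Tu(x)=x+u'(x)$ has values with positive derivative, which are pseudo-convex.

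3) If $K$ lies in a hyperplane $a^\perp$, then $a\cdot u$ is affine, and the rule $Tu=|\nabla(a\cdot u)|$ has constant values.

REMARK 3. When $D=R^m$, Theorem 3 also holds for a rule given only on the maps with domain $X$. Corollary 1 covers this case, and all the auxiliary maps in the proof, including (9), are defined and $K$-convex on $R^n$. One must only check that, near any $x\notin B_0$, the map $v$ agrees with a map regular on all of $X$. If $q$ is its Taylor polynomial of degree two at $x$, then $q+\chi_{x,\varepsilon}(v-q)$ is such a map for small $\varepsilon$, since $\|\chi_{x,\varepsilon}(v-q)\|_2=O(\varepsilon)$.

Applying Theorem 3 to $-T$ gives the concave version.

**Corollary 2.** *Under the assumptions of Theorem 3* (I), *all values of $T$ are G-concave if and only if* (1) *holds with $f$ G-concave and $-f$ $K$-increasing.*

**5. Prescribed curvature and rules of finite range.** More is often known about the data than the sign of their curvature, for instance two-sided bounds on their Hessians. As long as these conditions are open and convex, they do not allow the rule to use derivatives.

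Let $H$ be a non-empty open convex set of homogeneous quadratic maps $R^n\to R^m$. Let $U_H$ be the family of smooth maps $u:X\to R^m$ such that $Q_x:h\mapsto\frac12\partial_h^2u(x)$ belongs to $H$ for every $x$.

**Theorem 4.** *Let $n\ge2$. A local rule on $U_H$ has G-convex values if and only if it has the form* (1), *where $f_Q(x,y)=f(x,y+Q(x))$ is G-convex on $X\times R^m$ for every $Q\in H$.*

*Proof. Sufficiency.* Let $u\in U_H$ and $F(x)=f(x,u(x))$. This function is continuous, and differentiable in case *c)*. Fix $x,x+h\in X$ and $t\in[0,1)$.

By the Hermite–Genocchi formula, there is a probability measure $\pi$ on $[0,1]$ such that the second divided difference of any smooth $\varphi$ at the nodes $0,t,1$ equals $\int\frac12\varphi''\,d\pi$. The average $Q=\int Q_{x+\tau h}\,d\pi(\tau)$ lies in the convex hull of a compact subset of $H$, hence in $H$. For $\varphi(\tau)=(u-Q)(x+\tau h)$ the divided difference vanishes. Writing $z(\tau)=(x+\tau h,\varphi(\tau))$, we obtain
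$$z(t)=(1-t)z(0)+tz(1)\quad\text{if }t>0,\qquad\dot z(0)=z(1)-z(0)\quad\text{if }t=0.$$
Also $F(x+\tau h)=f_Q(z(\tau))$. The first identity transfers the inequalities defining *a)*, *b)* and *d)* from $f_Q$ to $F$. The second transfers the implication defining *c)*.

*Necessity.* Corollary 1 gives (1) with $f$ upper semicontinuous on $X\times R^m$. Since $A+Q\in U_H$ for all affine $A$ and all $Q\in H$, Theorem 2 applies to $f_Q$. ∎

Finite differences and averages over small balls are not local, but they have small range. For such rules the case $k=2$ of Theorem 1 has a quantitative form. Fix a smooth map $u^0:R^n\to R^m$, and let $U$ consist of the smooth maps on $R^n$ with $\|u-u^0\|_2<1$. Call a rule on $U$ *Lipschitz* if
$$|T(u+a)(x')-Tu(x)|\le|x'-x|+|a|\tag{10}$$
for all $x,x'$, whenever $a\in R^m$ is constant and $u,u+a\in U$.

**Theorem 5.** *Let $n\ge2$. There are constants $C,c,r_0>0$, depending only on $n$, such that the following holds for $0<r\le r_0$. For every Lipschitz rule $T$ on $U$ of range $r$ with quasi-convex values, there is a function $f$ such that*
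$$\sup\big\{|Tu(x)-f(x,u(x))|\ :\ x\in R^n,\ \|u-u^0\|_2\le\tfrac12\big\}\le C\sqrt r.\tag{11}$$
*For some such rule, the left side is at least $c\sqrt r$ for every $f$.*

*Proof. Upper bound.* Let $u$ and $v$ be within distance $\frac12$ of $u^0$ and agree at a point, which we take as the origin. Put $w=v-u$ and let $p_z$ be the constant $w(z)$. Since $\|w\|_2\le1$, the bounds (4) hold with $k=2$, for all $z$ and all $\rho\le1$, with $M$ depending only on $n$.

Take $S=R^n$, $\delta=1/5$, $\rho=3r\le1$ and $N=\lceil M/(\delta\rho)\rceil$. Condition (i) of Lemma 2 holds, and $\eta^2=N\rho^2\le3(5M+1)r$. If $r_0$ is small, then $M\eta\le\delta$, so (ii) holds too. From (3) and (10),
$$Tv(0)\le Tu(0)+(1+M)\eta\le Tu(0)+C\sqrt r.$$
The roles of $u$ and $v$ can be exchanged. Hence (11) holds if we define $f(x,u^0(x)+a)=T(u^0+a)(x)$ for $|a|\le\frac12$.

*Lower bound.* Let $\varphi$ be the first component of $u-u^0$, let $e_1$ be the first coordinate vector of $R^n$, and put
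$$d(x)=\varphi\Big(x+\frac r2e_1\Big)-\varphi(x),\qquad E(x)=|x|^2+\frac{r+d(x)}{2n},\qquad Tu=\tfrac12\sqrt E.$$
We have $|d|\le r/2$ and $|\nabla d|\le\sqrt n\,r/2$, and the Hessian of $d$ has norm at most $2n$. So $E$ is convex and $E\ge|x|^2+r/(4n)$. It follows that $Tu$ is quasi-convex and $|\nabla Tu|\le\frac12+\frac18\sqrt r\le1$. The rule has range $r$ and is unchanged when a constant is added to $u$, so it satisfies (10).

The map $v=u^0+(\frac12\sin(e_1\cdot x),0,\dots,0)$ is at distance $\frac12$ from $u^0$ and agrees with it at $0$. For this map $d(0)=\frac12\sin(r/2)\ge r/5$, so
$$Tv(0)-Tu^0(0)\ge\tfrac12\big(\sqrt{6/5}-1\big)\sqrt{r/(2n)}.$$
Every $f$ errs by at least half of this amount on one of the two maps. ∎

## APPLICATIONS

**6. Social welfare functions.** Let $X$ be an open convex set of allocations, with $n\ge2$, and let $u_1,\dots,u_m$ be concave utilities on $X$. Section 5 of [3] assumes that welfare is a function of the utility levels. A planner might also wish to use marginal utilities, rates of substitution or measures of risk aversion. Corollary 2 and Remark 3, with $K$ the non-positive orthant, give the following result.

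**Theorem 6.** *Fix $s\in\{0,1,\dots,\infty\}$. A local rule gives a continuous quasi-concave welfare function for every profile of concave utilities of class $C^s$ on $X$ if and only if it has the form $f(x,u_1(x),\dots,u_m(x))$, with $f$ continuous, quasi-concave and non-decreasing in each utility level.*

Fleurbaey, Suzumura and Tadenuma [6] found a different obstacle to the use of local information, based on the Pareto principle and anonymity in an ordinal setting. Theorem 6 assumes neither.

**7. Non-linear programming.** Let $0<\mu<\nu$, and consider the smooth functions $u:R^n\to R$ whose Hessians have all their eigenvalues in $(\mu,\nu)$. Each has a unique minimum point $x_u$. Call a rule on this class a *merit rule* if $Tu(x)>0$ for $x\ne x_u$ and $Tu(x)\to0$ as $x\to x_u$.

**Corollary 3.** *If $n\ge2$, no local merit rule has only quasi-convex values, however close $\mu$ is to $\nu$.*

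*Proof.* Take $u(x)=\frac14(\mu+\nu)|x|^2$ and $v(x)=u(x)+e_1\cdot x$. Then $u(0)=v(0)$ and $x_u=0\ne x_v$. Inequality (2) would give $0<Tv(0)\le0$. ∎

For $n=1$, by contrast, $|u'|$ is a local merit rule with quasi-convex values. In every dimension $u-\min u$ is a merit rule with convex values, but it is not local.

**8. Stochastic programming.** Let $n\ge2$, and let $g:X\to R^m$ range over the smooth maps whose components have negative definite Hessians. Suppose that an uncertain constraint on $g$ is replaced by a deterministic test, whose outcome at $x$ depends only on $x$ and on the germ of $g$ at $x$. Let $S(g)$ be the set of points which pass the test.

**Corollary 4.** *If $S(g)$ is convex for every such $g$, there is an open convex set $W\subset X\times R^m$, stable under increase of the last $m$ coordinates, such that $\operatorname{int}S(g)=\{x\mid(x,g(x))\in W\}$ for every such $g$.*

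*Proof.* Let $Tg$ be $0$ on $S(g)$ and $1$ elsewhere. Then $(Tg)^*<1$ exactly on $\operatorname{int}S(g)$. Apply Theorem 3 (II) and Remark 3, with $K$ the non-positive orthant, and take $W=\{f<1\}$. ∎

For example, let $m=1$ and let the decision $x$ be carried out with a centred isotropic normal error $\xi$. Linearizing $g$ in the chance constraint $P\{g(x+\xi)\ge0\}\ge p$, with $\frac12<p<1$, gives the test $g(x)\ge\gamma|\nabla g(x)|$ for some $\gamma>0$. A point where $g>0$ is interior to $S(g)$ if the gradient vanishes there, and lies outside $S(g)$ if the gradient is large. By Corollary 4, this test defines a non-convex set for some smooth concave $g$, however small $\gamma$ is.
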